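# Error Control and Exact Power of a Cold-Started Gibbs Sampler for Variable Selection with Robust Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for Bayesian variable selection describe a posterior distribution, but an analyst reports the output of a Markov chain that may be far from it. This paper determines that output for a spike-and-slab Gibbs sampler in binary regression. The sampler starts at the empty model, and its likelihood treats the variance left unexplained by the selected covariates as Gaussian noise inside the link.

First, suppose the irrelevant covariates are standard Gaussian and independent of everything else. With prior inclusion odds at most $\alpha/p$, the probability of visiting any of them in $T$ sweeps is at most $T\alpha$. This holds in finite samples, for every link, and with arbitrary outliers in the responses and the relevant covariates.

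Second, take independent Gaussian covariates, a correctly specified bounded-score link such as the $t$ or logit link, $s\to\infty$ nonzero coefficients with a limiting profile, and $n$ proportional to $s\log(p/\alpha)$. For $\alpha\to0$, the fraction of relevant variables selected is then the first local maximizer of an explicit function of one variable, under a nondegeneracy condition. The chain approaches this value in a bounded number of sweeps and stays for exponentially many. The posterior sits at the global maximizer, assumed unique. If the two coincide and $\log(s/\alpha)=o(\log p)$, no rule reporting $O(s)$ variables has higher asymptotic power over random placements of the signal. If they differ, the chain fails to mix, but its error guarantee stands.

KEYWORDS AND PHRASES: Binary regression, Familywise error rate, Gibbs sampler, Metastability, Spike-and-slab prior, $t$ link.

## 1. INTRODUCTION

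The $t$ link limits the influence of badly fitted observations in binary regression [2, 13]. Odoom and Wang [18] combined it with the skinny Gibbs sampler [17, 19] to select variables in high dimensions. They studied posterior consistency for a true model of fixed size, obtained a cost per iteration linear in the number of covariates, and demonstrated robustness by simulation. The aim is a method that is accurate, fast and robust at once. Whether that aim is met depends on what the chain returns after the few sweeps one can afford.

Existing theory covers parts of this question. Selection consistency results for generalized linear models, such as [11], concern the stationary distribution and use concavity of the log-likelihood. The argument in [18] also appeals to concavity, which the $t$ link lacks, and we do not rely on it. Rapid mixing is known for the linear model under conditions that make the posterior essentially unimodal [24, 25]. With $s$ signals and sample size of order $s\log p$, sparse regression can have barriers that trap local algorithms [6]. Local search and low-temperature chains succeed once the constant in the sample size is large enough [5, 6]. Slowly mixing chains can also be useful before they mix [14]. We know of no result giving the exact power of a cold-started sampler for sparse binary regression.

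Frequentist error control is usually added to a Bayesian fit through a separate filter or test [1, 4, 21]. The Bayesian knockoff filter [8] instead controls a posterior error rate. Here the guarantee comes from the transitions of the chain itself.

We make one change to the likelihood. When a variable enters the model, the variance it explains is removed from a Gaussian term inside the link. For a random-scan Gibbs sampler with this likelihood and a discrete slab, we prove three results.

1. **Error control without mixing (Theorem 1).** The expected number of independent Gaussian null variables ever visited in $T$ sweeps is at most $T\alpha$. No model for the response is needed.
2. **Exact power (Theorem 2).** In a Gaussian single-index model with $n\asymp s\log(p/\alpha)$, under Conditions (C1)–(C5), we identify the selected signals up to an arbitrarily small fraction. The description holds from a bounded number of sweeps until time $e^{cn}$. It survives $o(n)$ changed labels and a limited amount of leverage contamination. It also yields a power guarantee for unknown degrees of freedom (Corollary 2), a case left open in [18].
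3. **A benchmark (Theorem 3).** The same function that governs the chain gives the power of the posterior. When $\log(s/\alpha)=o(\log p)$, it also gives the best power of any rule reporting $O(s)$ variables.

The first two results are the main contribution, and the first drives the second. Since the chain does not touch the null columns early on, it evolves in $s=o(n)$ dimensions, where uniform laws of large numbers apply.

Several ingredients have precedents. Mean-one likelihood ratios underlie model-X e-values [7]. Progress conditions of the kind in Theorem 2 occur in successive decoding [10] and message passing [22], and the trapping step is a bottleneck argument [9]. The variational formula in Theorem 3 has the form found in [15] for discrete coefficients and $s\gg p^{8/9}$; see also [20]. Its converse uses a planting argument, as in [16].

Section 2 defines the model and the sampler. Section 3 states the conditions and results, Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in Appendix A.

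## 2. METHODOLOGY

We observe responses $Y_i\in\{0,1\}$ and covariates $x_i\in\mathbb R^p$, $i=1,\dots,n$, with $n\ge3$. The design matrix is $X$ and its columns are $X_j$. A link is a measurable function $G:\mathbb R\to(0,1)$. Write $G(1\mid u)=G(u)$ and $G(0\mid u)=1-G(u)$. The $t$ link is $G(u)=\Psi_\nu(cu)$, where $\Psi_\nu$ is the $t_\nu$ distribution function. The overall signal size is carried by the scale $c$, so we restrict the coefficients to $\|\beta\|\le1$ in Euclidean norm.

For $\xi\sim N(0,1)$ and $q\in[0,1]$, define

$$g(y,u,q)=\mathbb E\,G\big(y\mid u+\sqrt{1-q}\,\xi\big),\qquad L(\beta)=\prod_{i=1}^n g\big(Y_i,x_i'\beta,\|\beta\|^2\big).\tag{2.1}$$

When $\|\beta\|=1$, this is the usual likelihood. Otherwise, the Gaussian term stands in for the signals not yet selected.

### 2.1 Spike-and-Slab Prior

The spike is a point mass at zero. The slab is a discrete heavy-tailed weight on the grid

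$$\mathcal B=\big\{\pm n^{-1/2}\lceil(1+1/\log n)^i\rceil:\ i=0,1,\dots\big\}\cap[-1,1],\qquad w(b)=\frac1{4nb^2}.$$

The grid has $O(\log^2n)$ points, and $\sum_bw(b)\le1$. Every $\mu\in[-1,1]$ has a neighbor $b^\circ\in\mathcal B$ with

$$|b^\circ-\mu|\le|\mu|/\log n+n^{-1/2},\qquad |b^\circ|\le\max(|\mu|,n^{-1/2}).\tag{2.2}$$

A *state* is a vector $\beta\in(\mathcal B\cup\{0\})^p$ with $\|\beta\|\le1$, and $k(\beta)$ is its support. For $\alpha\in(0,1]$, put

$$\pi(\beta)=\prod_{j\in k(\beta)}\frac{\alpha\,w(\beta_j)}p,\qquad W(\beta)=\pi(\beta)L(\beta).\tag{2.3}$$

The posterior $\Pi$ is proportional to $W$. For a set $A$ of states, $W(A)$ is its total weight.

### 2.2 Gibbs Sampler

Start at $\beta^{(0)}=0$. Each update has two steps.

(i) Choose $j$ uniformly from $\{1,\dots,p\}$.

(ii) Redraw $\beta_j$ from its conditional distribution under $\Pi$.

A *sweep* is $p$ updates, and $\beta^{(l)}$ is the state after $l$ updates. As in skinny Gibbs, the likelihood involves only active columns. With $X\beta$ stored, a sweep costs $O(np\log^2n)$ evaluations of the one-dimensional integral $g$.

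## 3. THEORETICAL PROPERTIES

Put $\lambda=\log(p/\alpha)$ and $\ell=\log g$. Subscripts $u$ and $q$ denote partial derivatives. The following conditions are used for power. Theorem 1 needs none of them.

**Condition (C1)** (Link). $G'>0$, and $|G^{(r)}|\le C_G\,G(1-G)$ for $r=1,\dots,4$.

This bounded-score condition holds for every $t$ link and for the logit link. It excludes the pure probit link. Log-concavity is not assumed.

**Condition (C2)** (True model). The observations are i.i.d., with $x_i\sim N(0,I_p)$, $P(Y_i=1\mid x_i)=G(x_i'\beta_0)$ and $\|\beta_0\|=1$.

Let $t$ be the support of $\beta_0$ and $s=|t|$. We label the variables so that $t=\{1,\dots,s\}$ and $|\beta_{0,1}|\ge\dots\ge|\beta_{0,s}|$. Set $Q_n(z)=s\beta_{0,j}^2$ for $(j-1)/s\le z<j/s$.

**Condition (C3)** (Dimensions and profile). We have $s\to\infty$ and $n/(s\lambda)\to\gamma\in(0,\infty)$. Also $\int_0^1|Q_n-Q|\to0$ for a nonincreasing, right-continuous function $Q$ on $[0,1)$, where $Q(0)=\infty$ is allowed.

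Let $B$ be a standard Brownian motion and let $P(Y=1\mid B)=G(B_1)$. For $\rho\in[0,1]$, define

$$H(\rho)=-\mathbb E\,\ell(Y,B_\rho,\rho),\qquad J(\rho)=H(0)-H(\rho),\qquad I(\rho)=\mathbb E\,\ell_u(Y,B_\rho,\rho)^2.$$

Thus $J(\rho)$ is the information about $Y$ in a part of the index with variance $\rho$. Lemma 2 shows that $J'=I/2$ is positive and increasing. With $R(z)=\int_0^zQ$, define the potential and its right derivative,

$$V(z)=\gamma J(R(z))-z,\qquad V'(z)=\gamma J'(R(z))\,Q(z)-1.\tag{3.1}$$

Let $z_{\rm loc}=\inf\{z\in[0,1):V'(z)\le0\}$, with $z_{\rm loc}=1$ if this set is empty.

**Condition (C4)** (Nondegeneracy). If $z_{\rm loc}<1$, then $V'<0$ on some interval $(z_{\rm loc},z_{\rm loc}+\delta_0)$.

Under (C4), $z_{\rm loc}$ is the first local maximizer of $V$, and it is strict.

**Condition (C5)** (Permitted departures). The sampler may be run with any of the following changes.

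(i) It uses links $G_n$ that converge pointwise to $G$ and satisfy (C1) with a common constant.

(ii) At most $m_n=o(n)$ labels are changed.

(iii) Extra rows are added, with arbitrary labels and signal covariates $x_{i,t}$. Their sum $-\sum_i\log h_n(1+\|x_{i,t}\|)$ is bounded by a deterministic $o(\lambda)$, where $h_n(a)=\min\{G_n(-a),1-G_n(a)\}$.

These changes may depend on the labels and the signal columns. The columns outside $t$, including their entries in the extra rows, remain i.i.d. standard Gaussian and independent of everything else.

Part (iii) covers bad leverage points. Each such point uses a budget of order $\log(2+\|x_{i,t}\|)$ under a $t$ link, compared with $1+\|x_{i,t}\|$ under the logit link.

Call variable $j$ *null* if $X_j$ is a standard Gaussian vector independent of $(Y,X_{-j})$. Let $e_j$ be the $j$th unit vector.

**Lemma 1.** *If $j$ is null, $\beta_j=0$ and $\|\beta\|^2+b^2\le1$, then $\mathbb E\{L(\beta+be_j)\mid Y,X_{-j}\}=L(\beta)$.*

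*Proof.* For $q+b^2\le1$, the variable $bx_{ij}+\sqrt{1-q-b^2}\,\xi$ is $N(0,1-q)$. Hence

$$\mathbb E_{x_{ij}}\,g(y,u+bx_{ij},q+b^2)=g(y,u,q).\tag{3.2}$$

Multiply over the independent entries of $X_j$. ∎

### 3.1 Error Control at Every Iteration

**Theorem 1** (Error control without mixing). *For every $n$, $p$, link and joint distribution of $(X,Y)$, the expected number of null variables active at some time in the first $T$ sweeps is at most $T\alpha$.*

Any reported subset of the visited variables therefore has familywise error rate at most $T\alpha$. This includes the last state, the best state and the empirical median probability model. The response may depend on the non-null columns in any way. The factor $T$ cannot be removed, since for a constant link each variable is activated at a rate of order $\alpha/p$ per sweep.

**Remark 1.** Gaussian margins can be arranged. Replace each column by a fresh standard Gaussian sample placed in the same rank order, breaking ties at random [3]. Any column with i.i.d. entries, independent of the rest of the data, then becomes null.

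### 3.2 The Power of the Sampler

Let $v_{\rm loc}=\{1,\dots,\lfloor z_{\rm loc}s\rfloor\}$ index the largest coefficients, and let $\triangle$ denote symmetric difference.

**Theorem 2** (Exact power from a cold start). *Assume (C1)–(C5). For every $\delta>0$ there are constants $T_0,c>0$, depending only on $\delta,G,Q$ and $\gamma$, with the following property. With probability at least $1-T_0\alpha-o(1)$,*

$$\big|\big(k(\beta^{(l)})\cap t\big)\,\triangle\,v_{\rm loc}\big|\le\delta s\qquad\text{for all }T_0p\le l\le e^{cn}.$$

The mechanism is a threshold that falls as the chain progresses. Once the selected signals explain variance $\rho$, a typical signal $j$ is kept when $nI(\rho)\beta_{0,j}^2>2\lambda$. Each discovery raises $I(\rho)$, and the process stops at $z_{\rm loc}$.

### 3.3 Comparison with the Posterior and with Other Rules

**Theorem 3** (Benchmark). *Assume (C1)–(C3), and suppose $V$ has a unique maximizer $z_{\rm glob}$ on $[0,1]$. Fix $\delta>0$.*

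*(a) With any departures allowed by (C5), $\Pi\big(\big|\,|k(\beta)\cap t|/s-z_{\rm glob}\big|>\delta\big)\to0$ in probability.*

*(b) Suppose $\log(s/\alpha)=o(\log p)$, the data are uncontaminated, and the coordinates of $\beta_0$ are permuted uniformly at random. Every selection rule $\hat k$, even one that knows $G$ and the coefficient values, satisfies*

$$P\big(|\hat k\cap t|\ge(z_{\rm glob}+\delta)s,\ |\hat k|\le s/\delta\big)\to0.$$

Since $V$ increases up to $z_{\rm loc}$, we always have $z_{\rm loc}\le z_{\rm glob}$.

**Corollary 1.** *Assume (C1)–(C5), $\alpha\to0$, and that $z_{\rm glob}$ is unique.*

*(a) Suppose $z_{\rm loc}=z_{\rm glob}$ and $\log(s/\alpha)=o(\log p)$. Then a bounded number of sweeps comes within any $\delta$ of the optimal power in Theorem 3(b), with no false selection with probability tending to one.*

*(b) Suppose $z_{\rm loc}<z_{\rm glob}$. Then, for some $c>0$, the total variation distance between $\Pi$ and the law of $\beta^{(\lfloor e^{cn}\rfloor)}$ given the data tends to one in probability.*

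**Corollary 2** (Unknown degrees of freedom). *Assume (C2)–(C4) with a $t$ link whose degrees of freedom and scale are unknown. Let $\mathcal H_n\subset(0,\infty)^2$ be finite grids of these two parameters, such that every point is a limit of points from $\mathcal H_n$. Run one chain per grid point for $T_n$ sweeps, where $T_n\to\infty$ and $|\mathcal H_n|T_n\alpha\to0$. The union $\hat k$ of the final supports satisfies $P(\hat k\subseteq t)\to1$ and $|v_{\rm loc}\setminus\hat k|=o_P(s)$.*

## 4. EXAMPLES

**Equal magnitudes.** Let $Q\equiv1$, so that $V(z)=\gamma J(z)-z$ is strictly convex. The chain finds almost all signals if $\gamma J'(0)>1$, and almost none if $\gamma J'(0)<1$. For a symmetric link, the thresholds for the chain and the posterior are

$$n_{\rm chain}=\frac{s\lambda}{2\{\mathbb E\,G'(\xi)\}^2},\qquad n_{\rm posterior}=\frac{s\lambda}{J(1)}<n_{\rm chain}.$$

Between them, the posterior finds almost every signal while the chain finds almost none for exponentially long.

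**Gaussian magnitudes.** Let $Q(z)=y^2$ with $y=\Phi^{-1}(1-z/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Then

$$\frac{d}{dz}\log\{J'(R(z))Q(z)\}=\frac{I'}{I}(R(z))\,y^2-\frac1{y\phi(y)}.$$

Since $\max_yy^3\phi(y)<1/2$, this derivative is negative whenever $I'\le2I$. In that case (C4) holds and $z_{\rm loc}=z_{\rm glob}\in(0,1)$ for *every* $\gamma$, so Corollary 1(a) applies.

By Lemma 2, $I'=\mathbb E\,\ell_{uu}^2$ and $I=-\mathbb E\,\ell_{uu}$. For the logit link with scale $c$, we have $-c^2/4\le\ell_{uu}\le0$. The lower bound follows by differentiating (2.1), and the upper bound because convolution preserves log-concavity. Hence $I'\le2I$ for $c\le2\sqrt2$. For each $t$ link the same inequality holds for small enough $c$, because $|\ell_{uu}|=O(c^2)$ and $I(0)\asymp c^2$.

## 5. DISCUSSION

For this sampler, a failure to mix can cost power, but it does not weaken the bound on false selections. In the setting of Theorem 2, the cost is exactly the gap between the first local maximizer and the global maximizer of $V$.

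The results have definite limits. They concern the likelihood (2.1) and the sampler of Section 2, not unmodified skinny Gibbs. Null columns must be independent of the other data. The power results require a Gaussian single-index model with $s\to\infty$, and they allow a small fraction of missed variables, so they do not establish exact recovery. We do not prove that $z_{\rm loc}$ is optimal among all polynomial-time methods when it is below $z_{\rm glob}$. Correlated designs and exact recovery are natural next problems.

## APPENDIX A. PROOFS

### A.1 Background

Constants $C,c>0$ may change from line to line. For $v\subseteq t$, let $\beta_0^v$ agree with $\beta_0$ on $v$ and vanish elsewhere, and put $\rho_v=\|\beta_0^v\|^2$.

Condition (C3) gives $s=o(n)$ and $\lambda=o(n)$. It also makes $Q_n$ uniformly integrable. Thus any $o(s)$ coefficients have total square $o(1)$, and in particular $\max_j|\beta_{0,j}|\to0$.

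The extra rows in (C5)(iii) multiply $W(\beta)$ by a factor at most one. When $k(\beta)\subseteq t$, this factor is at least $e^{-o(\lambda)}$, because $g(y,u,q)\ge h_n(1+|u|)/2$ and $h_n\le1/2$. We leave these rows out of $L$ and record their effect where it enters.

**Lemma 2.** *Assume (C1).*

*(a) The derivatives $\ell_u,\ell_q,\ell_{uu},\ell_{uq},\ell_{qq},\ell_{uuu},\ell_{uuq}$ are bounded, and $|\ell|\le C(1+|u|)$.*

*(b) We have $J'=I/2$, $I=-\mathbb E\,\ell_{uu}$ and $I'=\mathbb E\,\ell_{uu}^2$. Moreover, $I(0)>0$ and $I$ is strictly increasing.*

*(c) For $m^2\le q\le1$, put $M(m,q)=\mathbb E\,\ell(Y,mB_1+\sqrt{q-m^2}\,\xi,q)$, with $\xi$ independent of $(B,Y)$. Then $M$ is continuous, strictly decreasing in $q$, and $M(\rho,\rho)=-H(\rho)$.*

*Proof.* Averaging (C1) gives $|\partial_u^rg|\le C_Gg$ for $r\le4$. Together with the heat equation $g_q=-g_{uu}/2$, this proves (a).

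For (b), we use the standard calculation for the Föllmer drift [12]. Conditionally on $Y$, we have $dB_\rho=\ell_u\,d\rho+d\tilde B_\rho$ for a Brownian motion $\tilde B$. Since $\ell_q=-(\ell_{uu}+\ell_u^2)/2$, Itô's formula gives

$$d\ell=\tfrac12\ell_u^2\,d\rho+\ell_u\,d\tilde B_\rho,\qquad d\ell_u=\ell_{uu}\,d\tilde B_\rho.$$

These yield the formulas for $J'$ and $I'$. The identity $I=-\mathbb E\,\ell_{uu}$ follows from $\sum_yg=1$, and $I(0)>0$ follows from $G'>0$. A bounded, strictly increasing positive function is not log-linear, so $I'(\rho)>0$ for $\rho>0$.

For (c), strict decrease follows from (3.2) and strict Jensen's inequality, since $g$ is strictly monotone in $u$. The other statements are immediate. ∎

For $\beta$ supported in $t$, evaluate the derivatives of $\ell$ at $(Y_i,x_i'\beta,\|\beta\|^2)$, using the observed labels and the working link. For $j\in t$, define

$$S_j=\frac1n\sum_i\ell_{u,i}\,x_{ij},\qquad K_j=\frac1n\sum_i\ell_{uu,i}\,x_{ij}^2,\qquad D=\frac1n\sum_i\ell_{q,i}.$$

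**Lemma 3.** *Assume (C1)–(C3) and (C5). There is a sequence $\epsilon_n\to0$ such that the following hold with probability tending to one.*

*(a) $\|X_t\|_{\rm op}\le2\sqrt n$ and $\max_{j\in t}n^{-1}\sum_ix_{ij}^4\le4$.*

*(b) For all $\beta$ in the unit ball of $\mathbb R^t$, $|n^{-1}\log L(\beta)-M(\beta'\beta_0,\|\beta\|^2)|\le\epsilon_n$.*

*(c) For all such $\beta$ and all $v\subseteq t$,*

$$\|S-I(\rho_v)(\beta_0-\beta)\|+\max_j|K_j+I(\rho_v)|+|D|\le C(\|\beta-\beta_0^v\|+\epsilon_n).$$

*Proof.* Part (a) follows from the Gaussian operator norm bound [23] and Chebyshev's inequality, since $s=o(n)$. For the rest, first suppose there are no departures.

On the event in (a), $n^{-1}\log L$ is $C$-Lipschitz in $\beta$, and so is its mean. Its summands are uniformly sub-Gaussian. An $\eta$-net of the ball has at most $(3/\eta)^s=e^{o(n)}$ points. A union bound, with $\eta$ tending to zero slowly, proves (b).

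For (c), part (a) and Lemma 2(a) show that replacing $\beta$ by $\beta_0^v$ changes the left side by at most $C\|\beta-\beta_0^v\|$. So take $\beta=\beta_0^v$. Given $x_v$, the response has mass function $g(\cdot,x'\beta_0^v,\rho_v)$. Hence $\mathbb ED=0$ and $\mathbb ES_j=0$ for $j\in v$. For $j\notin v$, Gaussian integration by parts gives

$$\mathbb ES_j=\beta_{0,j}\,\mathbb E\sum_y\ell_u\,g_u=\beta_{0,j}I(\rho_v).$$

The function $\mathbb E(\ell_{uu}\mid x)$ is $C|\beta_{0,j}|$-Lipschitz in $x_j$. Therefore $\mathbb EK_j=-I(\rho_v)+O(|\beta_{0,j}|)$. Now apply Bernstein's inequality with a union bound over $v$, over $j$, and over a $1/2$-net of the unit sphere of $\mathbb R^t$. There are $e^{o(n)}$ cases, which proves (c).

It remains to allow (C5)(i)–(ii). The bounded derivatives make the convergence of $\ell,\ell_u,\ell_{uu},\ell_q$ under $G_n$ locally uniform. By (a), at most $4n/a^2$ indices have $|x_i'\beta|>a$. Uniformly in $\beta$, the vectors $(\ell_{u,i})_i$, $(\ell_{uu,i})_i$ and $(\ell_{q,i})_i$ therefore change by $o(\sqrt n)$ in norm. By Cauchy–Schwarz and the linear growth of $\ell$, $\log L$ changes by $o(n)$. In view of (a), these changes can be absorbed in $\epsilon_n$. ∎

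Define

$$V_n(v)=\gamma J(\rho_v)-\frac{|v|}s,\qquad F(A)=\frac{\log W(A)+nH(0)}{s\lambda}.$$

By (C3), uniformly over $v\subseteq t$,

$$V_n(v)\le V(|v|/s)+o(1),\tag{A.1}$$

with equality up to $o(1)$ when $v$ is an initial segment of $t$.

**Lemma 4.** *Assume (C1)–(C3) and (C5), and let $d_n\to0$. With probability tending to one, uniformly over $v\subseteq t$:*

*(a) $F(\{\beta:k(\beta)\cap t=v\})\le V_n(v)+o(1)$.*

*(b) $F(\{\beta\})\ge V_n(v)-o(1)$ for every state with $k(\beta)\subseteq v$ and $\|\beta-\beta_0^v\|\le d_n$.*

*Proof.* (a) Deleting contaminated rows can only increase $W$. Fix $v$ and a set $N$ of at most $m_n$ rows. Let $\tilde W$ be the weight of $\{k(\beta)\cap t=v\}$ computed from the original labels outside $N$. It does not involve the columns in $t\setminus v$. Given all other columns, those labels have mass function

$$\bar L=\prod_{i\notin N}g(Y_i,x_i'\beta_0^v,\rho_v),$$

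formed with the true link. Each likelihood in $\tilde W$ sums to one over the labels, so

$$\mathbb E(\tilde W/\bar L)\le\sum_{k(\beta)\cap t=v}\pi(\beta)\le e^{1-|v|\lambda}.$$

Fix $\eta>0$. Markov's inequality and sub-Gaussian concentration of $\log\bar L$ give

$$\log\tilde W\le-nH(\rho_v)-|v|\lambda+\eta n,$$

except with probability $e^{-cn}$. There are $e^{o(n)}$ pairs $(v,N)$. Take a union bound and let $\eta$ tend to zero slowly.

(b) Lemmas 3(b) and 2(c) give $\log L(\beta)\ge-nH(\rho_v)-o(n)$. By concavity of the logarithm,

$$-\log\pi(\beta)\le|v|\lambda+s\log(1+4n/s)=|v|\lambda+o(n).$$

The extra rows cost only $o(\lambda)$. ∎

### A.2 Proof of Theorem 1

Fix a null variable $j$. Construct a second chain with the same auxiliary randomness, except that it skips every update of $j$. Its states $\bar\beta^{(l)}$ have $\bar\beta_j^{(l)}=0$, and they are functions of $(Y,X_{-j})$ and that randomness. Thus $X_j$ is independent of the second chain and $(Y,X_{-j})$ jointly.

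The two chains agree until $j$ is first activated. The probability that this happens at update $l+1$ is at most

$$\frac1p\,\mathbb E\left[\frac\alpha p\sum_{b:\ \|\bar\beta^{(l)}\|^2+b^2\le1}w(b)\,\frac{L(\bar\beta^{(l)}+be_j)}{L(\bar\beta^{(l)})}\right]\le\frac\alpha{p^2},$$

by Lemma 1. Sum over at most $Tp$ updates and at most $p$ null variables. ∎

### A.3 Proof of Theorem 2

We analyze one update, then the climb to $z_{\rm loc}$, and finally the time spent there. Work on the events of Lemmas 3 and 4. The sequence $\epsilon_n\to0$ may be enlarged finitely many times.

**Lemma 5** (One update). *Fix $\bar\rho<1$. There are $d_0,C>0$ such that the following hold for large $n$. Let $\beta$ be a state with support $v\subseteq t$, $\rho_v\le\bar\rho$ and $d:=\|\beta-\beta_0^v\|\le d_0$. Let $b_j$ be the value drawn if coordinate $j\in t$ is updated, and put $P_j=P(b_j\ne0)$.*

*(a) $\sum_{j\in t}\mathbb E\{(b_j-\beta_{0,j})^2;\,b_j\ne0\}\le C(d^2+\epsilon_n^2)$.*

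*(b) Suppose $d\le\sqrt{\epsilon_n}$, and fix $\eta>0$. Apart from $o(s)$ indices, and uniformly in the state and in $z\in[0,1)$:*

- *$P_j=1-o(1)$ for $j\le zs$, if $\gamma J'(\rho_v)Q(z)\ge1+\eta$;*
- *$P_j=o(1)$ for $j\ge zs+1$, if $\gamma J'(\rho_v)Q(z)\le1-\eta$.*

*Proof.* Put $\bar d=d+\epsilon_n$, and assume $\max_j|\beta_{0,j}|\le\epsilon_n^2$. For a feasible value $b$, let $\Delta_j(b)$ be $n^{-1}\log L$ with $\beta_j$ replaced by $b$. Taylor's theorem, with Lemmas 2(a) and 3(a), gives

$$\Delta_j(b)-\Delta_j(\beta_j)=(b-\beta_j)S_j+\tfrac12(b-\beta_j)^2K_j+(b^2-\beta_j^2)D+O(|b|^3+|\beta_j|^3).$$

Set $I_j=-K_j-2D$ and $\mu_j=(S_j-\beta_jK_j)/I_j$. Then

$$\Delta_j(b)-\Delta_j(0)=\tfrac12I_j\{\mu_j^2-(b-\mu_j)^2\}+O(|b|^3+|\beta_j|^3).\tag{A.2}$$

For small $d_0$, Lemma 3(c) implies

$$I_j\ge I(0)/2,\qquad\max_j|I_j-I(\rho_v)|+\|\mu-\beta_0\|\le C\bar d.\tag{A.3}$$

In particular, $\max_j(|\mu_j|+|\beta_j|)\le C\bar d$. Define

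$$r_j=C\Big\{|\mu_j|^3+|\beta_j|^3+\frac{\mu_j^2}{\log^2n}+\frac{\log(4+4n\mu_j^2)}n\Big\}+o(1/s).$$

The last term is nonnegative and accounts for the extra rows. By (A.3), concavity of the logarithm and $s=o(n)$, we may assume $\sum_jr_j\le C\bar d^2$.

*Small values.* Choose a constant $\eta_0>0$ small enough to absorb the cubic term in (A.2), and then reduce $d_0$ so that $|\mu_j|,|\beta_j|\le\eta_0/2$. The conditional odds of $b$ against zero are $e^{-\lambda}w(b)\Lambda_j(b)$, where $\Lambda_j(b)$ is the likelihood ratio. For $0<|b|\le\eta_0$,

$$\Lambda_j(b)\le\exp\big[n\{I_j\mu_j^2/2-c(b-\mu_j)^2+r_j\}\big].\tag{A.4}$$

Let $b^\circ$ be the neighbor of $\mu_j$ in (2.2). It is feasible for small $d_0$, because $\rho_v\le\bar\rho<1$. By (A.2),

$$w(b^\circ)\Lambda_j(b^\circ)\ge\exp\big[n\{I_j\mu_j^2/2-r_j\}\big].\tag{A.5}$$

Since $\sum_bw(b)\le1$, comparing these bounds gives, for $a\ge0$,

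$$P\{0<|b_j|\le\eta_0,\ c(b_j-\mu_j)^2>2r_j+a/n\}\le e^{-a}.$$

Hence $\mathbb E\{(b_j-\mu_j)^2;\,0<|b_j|\le\eta_0\}\le Cr_j$.

*Large values.* A value with $|b|>\eta_0$ raises $\|\beta\|^2$ by at least $3\eta_0^2/4$ and changes $\beta'\beta_0$ by $o(1)$. Lemma 2(c), compactness and Lemma 3(b) give $\Delta_j(b)\le\Delta_j(\beta_j)-c$. Comparing with the current value, and using $w\ge1/(4n)$, we get

$$P(|b_j|>\eta_0)\le4ne^{-cn+o(\lambda)}.$$

Together with (A.3), the two cases prove (a).

For (b), let $O_j$ be the odds of $0<|b_j|\le\eta_0$ against $b_j=0$. Equations (A.3)–(A.5) give

$$\log O_j=n\{J'(\rho_v)\beta_{0,j}^2+r_j'\}-\lambda,\qquad\sum_j|r_j'|\le C\bar d=o(1).$$

Outside a set of $o(s)$ indices, $s|r_j'|=o(1)$ uniformly. By (C3), we may also assume that outside this set

$$Q(j/s)-o(1)\le s\beta_{0,j}^2\le Q((j-1)/s)+o(1).$$

Now use $n/(s\lambda)\to\gamma$ and $\lambda\to\infty$. ∎

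Put $a_*=\gamma J'(R(z_{\rm loc}))$. Since $J'$ increases and $Q$ decreases, (C4) gives

$$a_*Q>1\ \text{ on }[0,z_{\rm loc}),\qquad a_*Q<1\ \text{ on }(z_{\rm loc},1).\tag{A.6}$$

**Lemma 6** (The climb). *Suppose $z_{\rm loc}>0$. For every small $\kappa>0$ there is $T_0$ with the following property. With probability at least $1-T_0\alpha-o(1)$, the chain visits within $T_0$ sweeps a state $\beta$ with support $v\subseteq t$ such that*

$$\big|\,|v|/s-z_{\rm loc}\big|\le2\kappa,\qquad F(\{\beta\})\ge V(z_{\rm loc}-\kappa)-3\kappa.$$

*Proof.* By Theorem 1, except with probability $T_0\alpha$, the chain agrees for $T_0$ sweeps with the chain that skips all updates outside $t$. We study the latter and count only its updates in $t$. Each of these picks a uniform index in $t$.

Let $v_l$ be the support after $l$ such updates, and let $d_l$ be the distance of the state from $\beta_0^{v_l}$. By (A.6), $R$ is strictly increasing on $[0,z_{\rm loc}]$, so $\bar\rho=R(z_{\rm loc}-\kappa)<1$. Let $\tau$ be the first $l$ at which $\rho_{v_l}\ge\bar\rho$ or $d_l>\sqrt{\epsilon_n}$.

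*The coefficients stay accurate.* For $l<\tau$, Lemma 5(a) gives

$$\mathbb E(d_{l+1}^2+\epsilon_n^2\mid\text{past})\le(1+C/s)(d_l^2+\epsilon_n^2).$$

The chain starts with zero error. For any deterministic $N=O(s)$, the maximal inequality for nonnegative supermartingales yields

$$P\Big(\max_{l\le\tau\wedge N}d_l>\sqrt{\epsilon_n}\Big)\le(1+C/s)^N\epsilon_n\to0.\tag{A.7}$$

*The explained variance grows.* There is $\eta\in(0,\kappa/2)$ such that

$$\gamma J'(R(z))\,Q(z+\eta)\ge1+\eta\qquad\text{for all }z\in[0,z_{\rm loc}-\kappa].$$

Otherwise compactness and the lower semicontinuity of $Q$ would produce a point of this interval with $V'\le0$.

For $l<\tau$, write $\rho_{v_l}=R(z)$ with $z$ in this interval. Lemma 5(b) and uniform integrability give

$$\sum_{j\in t}\beta_{0,j}^2P_j\ge R(z+\eta)-o(1)\ge\rho_{v_l}+c_0,\qquad c_0=\tfrac12\eta\,Q(z_{\rm loc}-\kappa/2)>0.$$

Therefore

$$\mathbb E(\rho_{v_{l+1}}-\rho_{v_l}\mid\text{past})=\frac1s\Big(\sum_j\beta_{0,j}^2P_j-\rho_{v_l}\Big)\ge\frac{c_0}s.$$

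Take $N=\lceil2s/c_0\rceil$. The martingale part of $\rho_{v_l}$ up to $\tau\wedge N$ has variance at most $(N/s)\sum_j\beta_{0,j}^4\to0$. On $\{\tau>N\}$, the accumulated drift is at least $2$, whereas $\rho_{v_l}\le1$. Hence $P(\tau>N)\to0$. By (A.7), with probability tending to one, $\rho_{v_\tau}\ge\bar\rho$ and $d_\tau\le\sqrt{\epsilon_n}$.

*Few weaker signals enter.* If $z_{\rm loc}<1$, then (A.6) gives, for $l<\tau$,

$$\gamma J'(\rho_{v_l})\,Q(z_{\rm loc}+\kappa)\le a_*Q(z_{\rm loc}+\kappa)<1.$$

By Lemma 5(b), the expected number of activations of indices $j\ge(z_{\rm loc}+\kappa)s+1$ up to $\tau\wedge N$ is $o(s)$. Thus $|v_\tau|/s\le z_{\rm loc}+\kappa+o_P(1)$. This bound is trivial if $z_{\rm loc}=1$.

Conversely, $\bar\rho\le\rho_{v_\tau}\le R(|v_\tau|/s)+o(1)$ gives $|v_\tau|/s\ge z_{\rm loc}-\kappa-o(1)$. It also follows that

$$V_n(v_\tau)\ge V(z_{\rm loc}-\kappa)-2\kappa-o_P(1).$$

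Lemma 4(b) now gives the bound on $F$. Finally, $T_0=4/c_0$ sweeps contain at least $N$ updates in $t$ with probability tending to one. ∎

*Proof of Theorem 2.* Take a small $\delta_1>0$, to be fixed below. By (C4), there is $c_1\in(0,\delta_1)$ such that

$$V(z_{\rm loc}\pm\delta_1)\le V(z_{\rm loc})-2c_1$$

for those of the two arguments that lie in $[0,1]$. Define

$$A=\{\beta:V_n(k(\beta)\cap t)\le V(z_{\rm loc})-c_1\}.$$

Summing Lemma 4(a) over at most $2^s$ sets gives $F(A)\le V(z_{\rm loc})-3c_1/4$ for large $n$.

Apply Lemma 6 with $\kappa$ small enough. With the probability stated in the theorem, the chain reaches within $T_0$ sweeps a state $\beta$ such that

$$\big|\,|k(\beta)\cap t|/s-z_{\rm loc}\big|\le\delta_1/2,\qquad F(\{\beta\})\ge V(z_{\rm loc})-c_1/2.$$

If $z_{\rm loc}=0$, the initial state has these properties by Lemma 4(b).

Condition on the data, and restart the full chain at its first visit to such a state. The weight $W$ is invariant for the transition kernel $\mathsf P$, so for every $l$,

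$$\mathsf P^l(\beta,A)\le W(A)/W(\beta)\le e^{-c_1s\lambda/4}.$$

With $c=c_1/(8\gamma)$, the probability of visiting $A$ in the next $e^{cn}$ updates tends to zero.

An update changes $|k(\beta)\cap t|$ by at most one. By (A.1), states for which this count is $\lfloor(z_{\rm loc}\pm\delta_1)s\rfloor$ belong to $A$. Throughout these updates, $v=k(\beta^{(l)})\cap t$ therefore satisfies

$$\big|\,|v|/s-z_{\rm loc}\big|\le\delta_1,\qquad V_n(v)>V(z_{\rm loc})-\delta_1.$$

We have $\rho_v\le R(|v|/s)+o(1)$ and $J'\ge J'(0)>0$. It follows that $|\rho_v-R(z_{\rm loc})|\le\omega(\delta_1)+o(1)$, where $\omega(\delta_1)\to0$ as $\delta_1\to0$. By (A.6) and (C3),

$$\sum_{j\in v\triangle v_{\rm loc}}\Big|a_*\beta_{0,j}^2-\frac1s\Big|=a_*(\rho_{v_{\rm loc}}-\rho_v)-\frac{|v_{\rm loc}|-|v|}s+o(1)\le a_*\omega(\delta_1)+\delta_1+o(1).$$

Since $a_*Q\ne1$ almost everywhere, the integral of $|a_*Q-1|$ over sets of measure at least $\delta$ is bounded below by a positive constant. For small enough $\delta_1$, the last display thus forces $|v\triangle v_{\rm loc}|\le\delta s$. ∎

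### A.4 Proof of Theorem 3 and the Corollaries

(a) Let $v=\{1,\dots,\lfloor z_{\rm glob}s\rfloor\}$, and round $\beta_0^v$ toward zero onto $\mathcal B\cup\{0\}$. The result is a state within $1/\log n+\sqrt{s/n}=o(1)$ of $\beta_0^v$. By Lemma 4(b), the total weight $W_{\rm tot}$ satisfies

$$\log W_{\rm tot}\ge-nH(0)+s\lambda\{V(z_{\rm glob})-o(1)\}\tag{A.8}$$

with probability tending to one. Lemma 4(a), (A.1) and uniqueness of the maximizer show that the states in question have weight at most $e^{-cn}W_{\rm tot}$.

(b) Let $\mathsf m$ be the law of the permuted coefficient vector. Then $Z=\int L\,d\mathsf m$ is the marginal mass function of the labels given $X$. The sum of $W_{\rm tot}$ over all label vectors is at most $e$, so $\mathbb E(W_{\rm tot}/Z)\le e$. By Markov's inequality, (A.8) also holds for $Z$ with probability tending to one.

For a fixed set $v$ with $|v|\le s$,

$$\mathsf m\{k(\beta)\supseteq v\}\le(s/p)^{|v|}\le e^{-|v|\lambda+o(n)},$$

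because $\log(s/\alpha)=o(\log p)$. The proof of Lemma 4(a) therefore applies with $\mathsf m$ in place of $\pi$. We obtain an event $\mathcal G$, depending on $\beta_0$ and the data and having probability tending to one, on which the $\mathsf m$-posterior satisfies

$$\Pi_{\mathsf m}\{\beta:|k(\beta)\cap t|\ge(z_{\rm glob}+\delta)s\}\le e^{-cn}.\tag{A.9}$$

Fix the data and a reported set with $|\hat k|\le s/\delta$. Consider the possible values of $\beta_0$ for which $\mathcal G$ holds and $|\hat k\cap k(\beta_0)|\ge(z_{\rm glob}+\delta)s$. Sort them by the set $\hat k\cap k(\beta_0)$, giving at most $2^{s/\delta}$ classes.

Any two members of a class share at least $(z_{\rm glob}+\delta)s$ variables. By (A.9), each class has posterior mass at most $e^{-cn}$. The probability in (b) is therefore at most $P(\mathcal G^c)+2^{s/\delta}e^{-cn}\to0$. ∎

Corollary 1 follows from Theorems 1–3. In part (b), take $\delta<(z_{\rm glob}-z_{\rm loc})/3$, so that the chain and the posterior concentrate on disjoint sets.

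For Corollary 2, apply Theorem 1 to every chain and take a union bound. Then apply Theorem 2 to a sequence of grid links converging to the true link, which satisfies (C5)(i). The stopping time lies in the required range, since $T_n\to\infty$ and eventually $T_np\le p/\alpha=e^{o(n)}$. ∎
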